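\documentclass[12pt, letterpaper, oneside]{book}
\usepackage[top=3cm,bottom=3cm,right=2cm,left=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\textbf{\textsc{Worst-case critical fraction of forced nodes\\ in Kuramoto networks}}}

\vspace{0.6cm}
Claude. Autonomous unpublished manuscript

\vspace{1cm}
{\large\textbf{Abstract}}
\end{center}

In this work we ask how many Kuramoto oscillators must receive a periodic force for a whole network to follow it, when the forced nodes can be chosen freely. We consider connected undirected networks with coupling normalized by the degree, a force at least 25 times the coupling, and oscillators that start in phase with the force. Let $\eps\le 1$ be the ratio of the largest detuning to the coupling. Earlier estimates suggest that a fraction of order $\eps$ is enough. We prove that on large unweighted networks a fraction of order $\langle \eps+\min(\eps k,1/k)\rangle$ always suffices, where the average runs over the degrees $k$. Up to an absolute constant this is the exact worst case for every finitely supported degree distribution with $k\ge2$. Over all unweighted networks the worst case is therefore of order $\eps^{1/2}$, and it is attained by rings of dense modules. If the order parameter must also exceed $0.95$, the worst case is of order $\eps^{1/3}$. For arbitrary weights we bound the number of forced nodes in terms of the small eigenvalues of the Laplacian, which limits the protection that a modular structure can give. The main tool is a theorem on grounding few nodes of a nonlinear resistor network.

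\chapter{Introduction}

Living systems often receive their rhythm through a small interface. A few pacemaker cells set the beat of the heart, and sensory neurons carry external signals to circuits that are much larger than the sensory layer itself. Spreading the rhythm is sometimes the function of the system and sometimes its failure, as in an epileptic seizure. In both situations one would like to know how large the interface has to be before the entire system follows it.

The usual setting for such questions is the Kuramoto model \cite{Kuramoto} with a periodic force \cite{Sakaguchi,Childs}. Moreira and de Aguiar \cite{thesis,MA1} placed the oscillators on a network and applied the force only to a set $C$ containing a fraction $f$ of them. Their simulations revealed a critical fraction, below which no force is strong enough. For natural frequencies centered at zero they proposed the heuristic formula
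\begin{equation}
f_{crit}=\frac{\sigma}{\lambda-\lambda_0}\,\frac{\langle k\rangle}{\langle k\rangle_C},
\label{heuristic}
\end{equation}
where $\sigma$ is the frequency of the force, $\lambda$ is the coupling, $\lambda_0$ is fitted, and $\langle k\rangle$ and $\langle k\rangle_C$ are the mean degrees of the network and of $C$. For a regular network at strong coupling this gives $f_{crit}\approx\sigma/\lambda$. The same authors found that the neural network of \textit{C. elegans} is much harder to synchronize than their synthetic networks, and they attributed this protection to its modules \cite{thesis,MA2}.

Together these two observations raise an extremal question: \textit{how much protection can any wiring give against a stimulus that is placed as well as possible?} In particular, is there always a set of about $N\sigma/\lambda$ nodes that entrains a network of $N$ oscillators? If not, what replaces this law?

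The choice of the forced nodes has been studied from other points of view. Climaco and Saa \cite{Climaco} used a dimensional reduction to estimate the thresholds on large random networks and to optimize the forcing. Clark et al.\ \cite{Clark} and Sahabandu et al.\ \cite{Sahabandu} gave submodular algorithms that select input nodes in a given network so as to meet sufficient conditions for synchronization. Entrainment by a pacemaker has been analysed on random networks \cite{Kori} and on lattices \cite{Radicchi}. We are not aware of earlier work that determines how many nodes are needed in the worst case.

We determine this number up to absolute constants, for a strong force and an initial state in phase with it. For identical oscillators on large unweighted networks the answer is as follows. A fraction of order $\sigma/\lambda$ suffices if the mean degree is bounded, and also if all degrees exceed $\lambda/\sigma$. Between these regimes the law can fail. The failure is greatest at degree $(\lambda/\sigma)^{1/2}$, where modular networks need a fraction of order $(\sigma/\lambda)^{1/2}$, and no network needs more. If the phases must also be coherent, the exponent $1/2$ becomes $1/3$.

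The upper bounds are the difficult part. A locked state carries a flow from the free nodes to the forced ones, and each link has a limited capacity. It is not enough that the capacities allow such a flow, because the phases select the route themselves, by a nonlinear version of Kirchhoff's laws \cite{DCB}. We have to choose the forced set so that this particular flow overloads no link.

\textbf{Outline } In Chapter \ref{ch:model} we define the critical fractions and state the results. In Chapter \ref{ch:ground} we show how to control the currents of a nonlinear resistor network by grounding few nodes. In Chapter \ref{ch:upper} we combine this with an estimate for random walks and obtain the upper bounds. The networks that attain these bounds are constructed in Chapter \ref{ch:lower}. Chapter \ref{ch:concl} contains our conclusions and some open problems.

\chapter{The critical fraction on networks}
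\label{ch:model}

In this chapter we introduce the model and two notions of induced synchronization, one for the frequencies and one for the phases. After a simple example we state the three main theorems.

\section{The partially forced Kuramoto model}

A network is a connected undirected graph without loops on a set $V$ of $N\ge2$ nodes, with weights $A_{ij}=A_{ji}\ge0$ and degrees $k_i=\sum_jA_{ij}$. It is unweighted if $A_{ij}\in\{0,1\}$. In the frame that rotates with the force, the model of \cite{thesis,MA1} reads
\begin{equation}
\dot\phi_i=\omega_i-\sigma-F\,\delta_{i,C}\sin\phi_i+\frac{\lambda}{k_i}\sum_{j}A_{ij}\sin(\phi_j-\phi_i),
\label{model}
\end{equation}
where $\delta_{i,C}$ is the indicator of the forced set. The order parameter is $r=|N^{-1}\sum_je^{\mathrm{i}\phi_j}|$.

Throughout the work $0<\eps\le1$. We say that $C$ \textit{entrains} the network if, whenever
\begin{equation}
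\lambda>0,\qquad F\ge25\lambda,\qquad |\omega_i-\sigma|\le\eps\lambda\ \ \text{for all } i,
\label{regime}
\end{equation}
the solution starting at $\phi=0$ converges to a linearly stable fixed point. Note that the same set must work for all such frequencies. We say that $C$ \textit{synchronizes} the network if, in addition, the fixed point has $r>0.95$, which is the criterion used in \cite{thesis}. The smallest values of $|C|/N$ with these two properties are denoted by $f_e$ and $f_s$, so that $f_e\le f_s$.

\textbf{An example: regular networks } Take identical oscillators, with $\omega_i=0$ and $\sigma=\eps\lambda$, and suppose that (\ref{model}) has a fixed point. We multiply the equations by $k_i$ and add them over a set $S$ of free nodes. The links inside $S$ cancel, leaving the well known cut condition (see, for example, \cite{Mori})
\begin{equation}
\eps\sum_{i\in S}k_i=\sum_{i\in S,\,j\notin S}A_{ij}\sin(\phi_j-\phi_i)\le\sum_{i\in S,\,j\notin S}A_{ij}.
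\label{cut}
\end{equation}
If all degrees are equal, the choice $S=V\setminus C$ gives $f\ge\eps/(1+\eps)$. On regular networks the order of magnitude in (\ref{heuristic}) is therefore necessary. The question is when it is sufficient.

\section{Results}

We write $K$ and $c$ for positive absolute constants, whose values may change from one formula to the next.

\begin{theorem}[Degree distribution]
\label{thm:degree}
(a) Every unweighted network satisfies
\begin{equation}
f_e\le\frac1N+\frac KN\sum_{i}\Big[\eps+\min\Big(\eps k_i,\frac1{k_i}\Big)\Big].
\label{degreelaw}
\end{equation}
(b) Let $P(k)$ be a probability distribution on finitely many integers $k\ge2$. There are unweighted networks, with $N\to\infty$ and degree distributions converging to $P$, such that for every $\eps$
\begin{equation}
\liminf_{N\to\infty} f_e\ge\frac16\sum_kP(k)\Big[\eps+\min\Big(\eps k,\frac1k\Big)\Big].
\label{degreelower}
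\end{equation}
(c) Every network whose nonzero weights are at least $1$ satisfies $f_e\le1/N+K\eps\langle k\rangle$.
\end{theorem}

Part (c) covers networks whose weights count parallel connections, such as gap junctions. For the next result let $0=\mu_1<\mu_2\le\dots\le\mu_N$ be the eigenvalues of the normalized Laplacian $\mathcal L_{ij}=\delta_{ij}-A_{ij}/k_i$.

\begin{theorem}[Modules]
\label{thm:spectral}
Every network, with arbitrary weights, satisfies
\begin{equation}
Nf_s\le K\sum_{l=1}^N\frac{\eps}{\eps+\mu_l}.
\label{spectrallaw}
\end{equation}
In particular, if $\mu_{m+1}\ge\gamma>0$, then some set of at most $K(m+\eps N/\gamma)$ nodes synchronizes the network.
\end{theorem}

The number of small eigenvalues is a standard measure of the number of weakly connected modules \cite{LOT}. In this sense each module costs only a bounded number of forced nodes beyond a term proportional to $\eps N$.

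\begin{theorem}[Worst case]
\label{thm:worst}
With the maxima taken over all unweighted networks with $N$ nodes,
\begin{equation}
c\,\eps^{1/2}\le\limsup_{N\to\infty}\,\max f_e\le K\eps^{1/2},
\qquad
c\,\eps^{1/3}\le\limsup_{N\to\infty}\,\max f_s\le K\eps^{1/3}.
\label{worstlaw}
\end{equation}
\end{theorem}

The lower bounds do not depend on our choice of force or of initial condition. We prove them for identical oscillators and every $F$, by showing that a smaller set leaves no fixed point at all (for $f_e$) or no linearly stable fixed point with $r>0.95$ (for $f_s$).

\chapter{Grounding a nonlinear resistor network}
\label{ch:ground}

A fixed point of (\ref{model}) can be read as an electrical circuit, where phases are potentials, detunings are current sources and strongly forced nodes are grounded. In this chapter we study the circuit by itself. We show that, after few nodes are grounded, no further node could draw a large current.

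\section{Potentials and currents}

\textbf{Linear networks } We recall some standard facts \cite{LP,Kron}. For symmetric conductances $a_{ij}$ on the links, let
\[
(L_aw)_i=\sum_ja_{ij}(w_i-w_j),\qquad \mathcal E_a(w)=\sum_{\{i,j\}}a_{ij}(w_i-w_j)^2 .
\]
The effective resistance $R_a(y,D)$ between a node $y$ and a nonempty set $D$ is the potential at $y$ when $D$ is grounded and a unit current enters at $y$. It is zero if $y\in D$. Otherwise its inverse is the minimum of $\mathcal E_a(w)$ over all $w$ with $w_y=1$ and $w=0$ on $D$.

The Kron reduction onto a set $D'$ provides conductances $\kappa_{yz}\ge0$ such that, if $L_aw=0$ outside $D'$, then $(L_aw)_y=\sum_{z\in D'}\kappa_{yz}(w_y-w_z)$ for $y\in D'$. It preserves effective resistances. Hence, for $y\in D'$ and nonempty $Z\subset D'\setminus\{y\}$,
\begin{equation}
\sum_{z\in Z}\kappa_{yz}\le\frac1{R_a(y,Z)},\qquad\text{with equality if } Z=D'\setminus\{y\}.
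\label{kron}
\end{equation}
We write $R$ for $R_A$. All the conductances used below satisfy $A/2\le a\le A$, so that $R\le R_a\le2R$.

\textbf{Nonlinear networks } Now let the current from $i$ to $j$ be $A_{ij}\Gamma_{ij}(u_i-u_j)$, where the functions $\Gamma_{ij}$ are continuously differentiable and
\begin{equation}
\Gamma_{ij}(0)=0,\qquad\Gamma_{ji}(-s)=-\Gamma_{ij}(s),\qquad\tfrac12\le\Gamma_{ij}'\le1 .
\label{laws}
\end{equation}
The total current leaving $i$ is $(Iu)_i=\sum_jA_{ij}\Gamma_{ij}(u_i-u_j)$. By the mean value theorem, any two vectors satisfy
\begin{equation}
Iu-Iu'=L_a(u-u')
\label{secant}
\end{equation}
for some symmetric conductances $A/2\le a\le A$, which depend on the pair. The maximum principle for $L_a$ then gives a \textit{comparison principle}: if $u\ge u'$ on a nonempty set $D$ and $Iu\ge Iu'$ outside $D$, then $u\ge u'$ everywhere.

For any sources $b_i$ and any prescribed values on a nonempty set $D$, the equation $Iu=b$ outside $D$ has a unique solution. It is the minimizer of the convex energy
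\[
J(u)=\sum_{\{i,j\}}A_{ij}\int_0^{u_i-u_j}\Gamma_{ij}(s)\,ds-\sum_ib_iu_i .
\]
From now on we fix sources $b_i\ge0$, with $B=\sum_ib_i$, and we call $u_D$ the solution that vanishes on $D$. By comparison, $0\le u_{D'}\le u_D$ when $D\subset D'$. A grounded node $y\in D$ absorbs the current $q_D(y)=b_y-(Iu_D)_y\ge0$, and
\begin{equation}
\sum_{y\in D}q_D(y)=B .
\label{total}
\end{equation}

Let $D\subset D'$ and $w=u_D-u_{D'}$, with $a$ given by (\ref{secant}) and $\kappa$ its Kron reduction onto $D'$. Then $w=0$ on $D$ and $L_aw=0$ outside $D'$, while on $D'\setminus D$ we have $w=u_D$ and $L_aw=q_{D'}$. Evaluating $L_aw$ at $y\in D$ gives
\begin{equation}
q_D(y)-q_{D'}(y)=\sum_{z\in D'\setminus D}\kappa_{yz}\,u_D(z)\ge0 .
\label{loss}
\end{equation}
Thus a node can only lose current when others are grounded. Moreover, the first variation of $J$ at $u_D$ vanishes in the direction $w$, so $J(u_{D'})-J(u_D)$ lies between $\mathcal E_A(w)/4$ and $\mathcal E_A(w)/2$. Since $\mathcal E_a\le\mathcal E_A\le2\mathcal E_a$, we obtain
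\begin{equation}
\tfrac14\Sigma\le J(u_{D'})-J(u_D)\le\Sigma,\qquad
\Sigma=\mathcal E_a(w)=\sum_{z\in D'\setminus D}q_{D'}(z)\,u_D(z).
\label{energy}
\end{equation}

For $y\notin D$ we abbreviate $D+y=D\cup\{y\}$ and define
\[
q(y|D)=q_{D+y}(y),\qquad E(y|D)=J(u_{D+y})-J(u_D).
\]
These are the current that $y$ would absorb if it were grounded and the resulting change of energy. In this case $u_D(y)=q(y|D)R_a(y,D)$, and therefore
\begin{equation}
q(y|D)\,R(y,D)\le u_D(y)\le2\,q(y|D)\,R(y,D).
\label{ohm}
\end{equation}

\section{Choice of the grounded nodes}

\begin{proposition}
\label{prop:ground}
Assume (\ref{laws}) and $b\ge0$. For every $\eta>0$, every nonempty set $C_1$ is contained in a set $C$ with $|C\setminus C_1|\le40000\,B/\eta$ such that $q(y|C)\le\eta$ for all $y\notin C$. Consequently
\begin{equation}
u_D(y)\le2\eta\,R(y,D)\qquad\text{for all } D\supset C \text{ and all } y .
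\label{groundbound}
\end{equation}
\end{proposition}

For linear resistors this follows from a theorem in voting theory. Jiang, Munagala and Wang \cite{JMW} showed that every election has a committee of $n$ candidates such that no outsider is preferred to all its members by more than a fraction $O(1/n)$ of the voters (see also \cite{Charikar}). To apply it, one takes as voters the trajectories of a random walk started from $b/B$, each of which ranks the nodes in order of first visit. In the nonlinear case the conductances in (\ref{secant}) change with the grounded set, so there is no fixed electorate. The proof below uses only energies and effective resistances, which are insensitive to such changes up to constant factors. It lowers the largest current by five percent at a time.

\begin{lemma}
\label{lem:round}
Let $D$ be nonempty and $Q>0$, and suppose that $q(y|D)\le Q$ for all $y\notin D$. There is a set $S$ with $|S|\le1920\,B/Q$ such that $q(y|D\cup S)\le0.95\,Q$ for all $y\notin D\cup S$.
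\end{lemma}

\begin{proof}
We scan the nodes outside $D$ once, in order of nonincreasing $E(y|D)$. Let $S_y$ be the set of nodes accepted before $y$. We accept $y$ if $q(y|D\cup S_y)>0.95\,Q$, and we call $S$ the final set of accepted nodes. By (\ref{loss}), every rejected node satisfies the required bound. It remains to count $S$.

Write $R_y=R(y,D)$. If $y\in S$ and $Z\subset S_y$, then $0.95\,Q<q(y|D\cup Z)\le Q$. Equations (\ref{energy}) and (\ref{ohm}) give
\begin{equation}
\tfrac15Q^2R(y,D\cup Z)\le E(y|D\cup Z)\le2Q^2R(y,D\cup Z),\qquad u_D(y)\le2QR_y .
\label{accepted}
\end{equation}

\medskip\noindent\textbf{(A) Earlier nodes do not reduce the resistance much.} We claim that
\begin{equation}
R(y,D\cup S_y)\ge R_y/4\qquad\text{for all } y\in S.
\label{separation}
\end{equation}
We may assume that $S_y$ is not empty. For $z\in S_y$, grounding $y$ and $z$ in the two possible orders gives
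\[
E(z|D)+E(y|D+z)=E(y|D)+E(z|D+y).
\]
Since $E(z|D)\ge E(y|D)$, we have $E(z|D+y)\ge E(y|D+z)$. The left side is at most $Q\,u_{D+y}(z)$ by (\ref{energy}), and the right side is bounded below by (\ref{accepted}). Therefore
\[
u_{D+y}(z)\ge\tfrac15Q\,R(y,D+z).
\]
Now take a nonempty set $Z\subset S_y$ and let $\rho=\min_{z\in Z}R(y,D+z)$. Applying (\ref{loss}) to the pair $D+y\subset(D+y)\cup Z$ we find
\[
\frac Q{20}\ge q(y|D)-q(y|D\cup Z)=\sum_{z\in Z}\kappa_{yz}\,u_{D+y}(z)\ge\frac{Q\rho}5\sum_{z\in Z}\kappa_{yz}.
\]
Together with (\ref{kron}) this yields
\[
\frac1{2R(y,D\cup Z)}\le\frac1{R_a(y,D\cup Z)}=\sum_{z\in D}\kappa_{yz}+\sum_{z\in Z}\kappa_{yz}\le\frac1{R_y}+\frac1{4\rho}.
\]
If $Z=\{z\}$ the left side is $1/(2\rho)$, so $R(y,D+z)\ge R_y/4$ for each $z\in S_y$. If $Z=S_y$ the right side is then at most $2/R_y$, which proves (\ref{separation}).

\medskip\noindent\textbf{(B) Nodes of comparable resistance.} We divide $S$ into blocks $\{y:2^j\le R_y<2^{j+1}\}$, with $j\in\mathbb Z$. For some residue of $j$ modulo $12$, the union $S'$ of the corresponding blocks has $|S'|\ge|S|/12$. Let $X$ be one of these blocks, with index $j$. Let $Y$ be the union of the higher blocks of $S'$ and $Z$ the union of the lower ones.

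If $y\in Y$ and $x\in X$, then $R_y>2^{11}R_x$, so (\ref{accepted}) shows that $y$ was scanned before $x$. We now add the nodes of $X$ to $D\cup Y$ one at a time, in the order of the scan. By (\ref{accepted}) and (\ref{separation}), each one raises the energy by at least $2^jQ^2/20$. On the other hand, $u_{D\cup Y}\le u_D\le4\cdot2^jQ$ on $X$. The upper bound in (\ref{energy}) therefore implies
\begin{equation}
\sum_{x\in X}q_{D\cup Y\cup X}(x)\ge\frac{Q|X|}{80}.
\label{block}
\end{equation}

\medskip\noindent\textbf{(C) Nodes of much smaller resistance.} Suppose that $Z$ is not empty and fix $x\in X$. Let $G$ be the Green's function of $L_A$ with $D$ grounded, and put $h=G(\cdot,x)/R_x$. Then $h_x=1$ and $\mathcal E_A(h)=1/R_x$. For $z\in Z$ we have $G(z,x)\le G(z,z)=R_z$, so $h_z\le1/2$. The function $\max(2h-1,0)$ thus equals $1$ at $x$, vanishes on $Z$ and has energy at most $4/R_x$. By (\ref{kron}), the Kron conductances for the pair $D\cup Y\cup X\subset D\cup S'$ satisfy
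\[
\sum_{z\in Z}\kappa_{xz}\le4\cdot2^{-j}.
\]
Also $u_D(z)\le2QR_z\le2^{j-10}Q$ for $z\in Z$. By (\ref{loss}), grounding $Z$ takes a current of at most $Q/256$ away from $x$.

Combining this with (\ref{block}), every block satisfies $\sum_{x\in X}q_{D\cup S'}(x)\ge Q|X|/160$. Adding over the blocks and using (\ref{total}) gives $|S'|\le160B/Q$, and hence $|S|\le1920B/Q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ground}]
Let $Q_l=\eta\,(0.95)^{-l}$ and choose $n$ with $Q_n\ge B$. By (\ref{total}), the hypothesis of Lemma \ref{lem:round} holds for $D=C_1$ and $Q=Q_n$. We apply the lemma with $Q_n,Q_{n-1},\dots,Q_1$ in turn. The number of nodes added is at most $1920\,(B/\eta)\sum_{l\ge1}(0.95)^l=36480\,B/\eta$. The bound (\ref{groundbound}) follows from (\ref{loss}) and (\ref{ohm}).
\end{proof}

\chapter{Entrainment with few forced nodes}
\label{ch:upper}

The construction of the last chapter spends one node for each fixed amount of current. This is efficient in sparse regions, but it is wasteful in dense ones, where a single node has many links. In this chapter we treat the dense regions with a random walk, join the two constructions and return to the dynamics.

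\section{Random walks and slow modes}

Consider an irreducible reversible Markov chain in continuous time on a finite set. Let $-\mathcal L$ be its generator, let $\mu_l$ be the eigenvalues of $\mathcal L$, and define
\[
M(\alpha)=\operatorname{tr}\big[\alpha(\alpha+\mathcal L)^{-1}\big]=\sum_l\frac{\alpha}{\alpha+\mu_l},\qquad\alpha>0 .
\]
Avena and Gaudilli\`ere \cite{AG} showed that the roots of a random spanning forest form a set of mean size $M(\alpha)$ whose mean hitting time, averaged over the forest, does not depend on the starting point. We need one set that works for all starting points at once. We obtain it by sampling and then repeating on the exceptional states, a scheme similar to the rounding in \cite{JMW}.

\begin{lemma}
\label{lem:hit}
There is a nonempty set of at most $4608\,M(\alpha)$ states whose mean hitting time from every state is at most $1/\alpha$.
\end{lemma}

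\begin{proof}
Give each state the weight $p_v=\alpha\big[(\alpha+\mathcal L)^{-1}\big]_{vv}>0$, and write $p(U)=\sum_{v\in U}p_v$. The total weight is $M(\alpha)$. Starting from $v$, the mean time spent at $v$ during $[0,1/\alpha]$ is at most $e\,p_v/\alpha$.

Run the chain from any state for a time $T\le1/\alpha$. Let $\ell_v$ be the time spent at $v$ and let $W$ be the set of visited states. The Markov property gives $\mathbb E\,\ell_v^2\le(2e\,p_v/\alpha)\,\mathbb E\,\ell_v$, and the Cauchy--Schwarz inequality gives $T^2\le p(W)\sum_v\ell_v^2/p_v$. Hence
\begin{equation}
\mathbb E\,\frac1{p(W)}\le\frac{2e}{\alpha T}.
\label{range}
\end{equation}

Put $\gamma_j=2^{-j-1}$ and $\beta_j=48/\gamma_j^2$ for $j\ge1$, and let $U_1$ contain all the states. Given $U_j$, form $S_j$ by choosing each $v\in U_j$ independently with probability $\min(1,\beta_jp_v)$. For $v\in U_j$, let $\chi(v)$ be the probability that the chain started at $v$ remains in $U_j\setminus S_j$ up to time $\gamma_j/\alpha$. Define
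\[
U_{j+1}=\{v\in U_j:\chi(v)>\gamma_j\}.
\]
A given trajectory inside $U_j$ avoids $S_j$ with probability at most $e^{-\beta_jp(W)}\le1/(e\beta_jp(W))$. By (\ref{range}), the average of $\chi(v)$ over $S_j$ is at most $2/(\beta_j\gamma_j)=\gamma_j/24$. The average of $p(U_{j+1})$ is therefore at most $p(U_j)/24$. By Markov's inequality, each of the bounds
\[
p(U_{j+1})\le p(U_j)/8,\qquad|S_j|\le3\beta_j\,p(U_j)
\]
fails with probability at most $1/3$, and we fix a set $S_j$ that satisfies both. Since the weights are positive, $U_j$ is eventually empty. The union $S$ of the sets $S_j$ has size at most $\sum_{j\ge1}3\beta_j8^{1-j}M(\alpha)=4608\,M(\alpha)$.

Let $s_j=\gamma_1+\dots+\gamma_j$. From any state outside $U_{j+1}$, the chain hits $S$ by time $s_j/\alpha$ with probability at least $1-s_j$. This follows by induction and the strong Markov property: from a state in $U_j\setminus U_{j+1}$ the chain hits $S_j$ or leaves $U_j$ by time $\gamma_j/\alpha$, except with probability $\gamma_j$. As $s_j\le1/2$, from every state the chain hits $S$ by time $1/(2\alpha)$ with probability at least $1/2$. The mean hitting time is thus at most $1/\alpha$.
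\end{proof}

We apply the lemma to the walk that jumps from $i$ to $j$ at rate $A_{ij}/k_i$, with its clock running only while it is in a set $H\subset V$. This is a chain on $H$ with rates $\kappa_{ij}/k_i$, where $\kappa$ is the Kron reduction of $A$ onto $H$. We call $M_H$ the corresponding function $M$, and we set $M_\emptyset=0$.

For the rest of the chapter $\eta=1/10$. We let $\Gamma(s)=\sin s$ for $|s|\le\pi/3$, continued linearly with slope $1/2$, and $I$ denotes the current operator with $\Gamma_{ij}=\Gamma$. To pass from the walk to $I$ we use the function $1-\cos x$, a device familiar from harmonic maps into a hemisphere \cite{HKW}.

\begin{lemma}
\label{lem:small}
Let $H\subset V$ and $b^H_i=2\eps k_i\delta_{i,H}$. There is a nonempty set $C_1$, with $|C_1|\le1+KM_H(\eps)$, such that the solution of $Iv=b^H$ outside $C_1$ and $v=0$ on $C_1$ satisfies $0\le v\le\eta$.
\end{lemma}

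\begin{proof}
If $H$ is empty, any single node will do. Otherwise, take $C_1\subset H$ from Lemma \ref{lem:hit} with $\alpha=500\eps$, and note that $M_H(500\eps)\le500M_H(\eps)$. Let $t_i$ be the mean time that the walk started at $i\in V$ spends in $H$ before it hits $C_1$. Then $t_i\le1/(500\eps)$ for all $i$, and $\sum_jA_{ij}(t_i-t_j)=k_i\delta_{i,H}$ outside $C_1$.

Since $1/250<1-\cos\eta$, we can define $x_i\in[0,\eta]$ by $1-\cos x_i=2\eps t_i$. We have
\[
\cos x_j=\cos x_i\cos(x_i-x_j)+\sin x_i\sin(x_i-x_j)\le\cos x_i+\sin x_i\sin(x_i-x_j).
\]
It follows that, for $i\notin C_1$,
\[
b^H_i=\sum_jA_{ij}(\cos x_j-\cos x_i)\le(Ix)_i\,\sin x_i .
\]
If $x_i>0$, this gives $(Ix)_i\ge b^H_i$. If $x_i=0$, the equality on the left forces $b^H_i=0$ and $x_j=0$ at all neighbors, so $(Ix)_i=b^H_i$. The comparison principle now gives $0\le v\le x\le\eta$.
\end{proof}

\section{From resistors to oscillators}

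\begin{proposition}
\label{prop:main}
Suppose that all nonzero weights are at least $1$, and let $H\subset V$. The network is entrained by a set $C$ with
\begin{equation}
|C|\le1+KM_H(\eps)+K\eps\sum_{i\notin H}k_i .
\label{master}
\end{equation}
If $H=V$, the assumption on the weights is not needed and $C$ synchronizes the network.
\end{proposition}

\begin{proof}
\textbf{(A) The forced set.} Take $C_1$ and $v$ from Lemma \ref{lem:small}. The shifted laws
\[
\Gamma_{ij}(s)=\Gamma(v_i-v_j+s)-\Gamma(v_i-v_j)
\]
satisfy (\ref{laws}). We apply Proposition \ref{prop:ground} to these laws, with the remaining sources $b_i=2\eps k_i-b^H_i$. It gives a set $C\supset C_1$ that satisfies (\ref{master}). If $H=V$ there are no remaining sources and $C=C_1$.

For $D\supset C$, call a vector $x$ \textit{admissible for $D$} if $|x_i|\le\eta$ on $D$ and $|(Ix)_i|\le2\eps k_i$ outside $D$. Let $u_D$ be the potential for the shifted laws. By construction, $I(\eta+v+u_D)_i=2\eps k_i$ outside $D$. Since $\Gamma$ is odd, we can compare both $x$ and $-x$ with $\eta+v+u_D$. Using (\ref{groundbound}), every admissible vector satisfies
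\begin{equation}
|x_i|\le\eta+v_i+u_D(i)\le2\eta+2\eta R(i,D).
\label{height}
\end{equation}
If $H=V$, then $u_D=0$ and simply $|x_i|\le2\eta$.

\medskip\noindent\textbf{(B) The phase differences.} We claim that, if $x$ is admissible for $C$, then
\begin{equation}
|x_i-x_j|\le1\qquad\text{whenever } A_{ij}>0 .
\label{gradient}
\end{equation}
This is clear for $H=V$, so assume that $A_{ij}\ge1$. If $i\in C$, then $R(j,C)\le1$ and (\ref{height}) gives $|x_i-x_j|\le5\eta$.

If $i\notin C$, let $x'$ be the vector with $x'=x$ on $C$, $x'_i=0$ and $Ix'=Ix$ outside $C+i$. It is admissible for $C+i$, and $R(j,C+i)\le1$, so $|x'_j|\le4\eta$. By (\ref{secant}) we have $x-x'=x_ih$, where $h_i=1$, $h=0$ on $C$ and $L_ah=0$ elsewhere. In particular $0\le h\le1$, and
\[
\tfrac12(1-h_j)\le\sum_la_{il}(1-h_l)=\frac1{R_a(i,C)}\le\frac1{R(i,C)} .
\]
Thus $1-h_j\le\min\{1,2/R(i,C)\}$, and (\ref{height}) gives $|x_i|(1-h_j)\le6\eta$. Since $x_i-x_j=x_i(1-h_j)-x'_j$, we conclude that $|x_i-x_j|\le10\eta=1$.

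\medskip\noindent\textbf{(C) The dynamics.} Assume (\ref{regime}) and let $\phi(t)\in\mathbb R^N$ be the solution of (\ref{model}) with $\phi(0)=0$. Since $F\sin\eta>2\lambda\ge|\omega_i-\sigma|+\lambda$, the forced phases never leave $[-\eta,\eta]$.

Consider a time interval $[0,T]$ on which $|\phi_i-\phi_j|\le\pi/3$ for all links. The velocities obey $\ddot\phi=\mathcal J\dot\phi$, where the Jacobian is
\begin{equation}
(\mathcal J\xi)_i=-F\delta_{i,C}\cos\phi_i\;\xi_i+\frac\lambda{k_i}\sum_jA_{ij}\cos(\phi_j-\phi_i)(\xi_j-\xi_i).
\label{jacobian}
\end{equation}
On this interval $\mathcal J$ has nonnegative off-diagonal entries and nonpositive row sums. Hence $\max_i|\dot\phi_i|$ does not increase, and it remains at most $\max_i|\omega_i-\sigma|\le\eps\lambda$. For $i\notin C$, equation (\ref{model}) then gives
\[
|(I\phi)_i|=\frac{k_i}{\lambda}\,|\omega_i-\sigma-\dot\phi_i|\le2\eps k_i .
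\]
So $\phi(t)$ is admissible for $C$, and by (\ref{gradient}) the differences along the links are at most $1<\pi/3$. By continuity these bounds hold for all $t\ge0$.

Finally, $\mathcal J$ is symmetric for the inner product $\sum_ik_i\xi_i\xi'_i$, and along the trajectory
\[
\sum_ik_i\xi_i(\mathcal J\xi)_i\le-\frac\lambda2\,\mathcal E_A(\xi)-\frac F2\sum_{i\in C}k_i\xi_i^2 .
\]
The right side is a fixed negative definite form, because the network is connected and $C$ is not empty. Therefore $\dot\phi$ decays exponentially and $\phi$ converges to a linearly stable fixed point. If $H=V$, all the phases lie in $[-2\eta,2\eta]$ and $r\ge\cos(2\eta)>0.95$.
\end{proof}

The choice $H=\emptyset$ proves Theorem \ref{thm:degree}(c). The choice $H=V$ proves Theorem \ref{thm:spectral}, since $M_V(\eps)\ge1$.

\section{The role of the degree distribution}

To prove Theorem \ref{thm:degree}(a) we take for $H$ a dense core of the unweighted network. First we remove the set $V_0$ of nodes with $k_i\le\eps^{-1/2}$. Then we remove, one at a time, any node $i$ that has fewer than $k_i/4$ remaining neighbors. Let $H$ be what is left.

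After the first step, at most $\sum_{i\in V_0}k_i$ links join the removed nodes to the remaining ones. Each later removal of a node $i$ lowers the number of such links by at least $k_i/2$. Since this number cannot become negative,
\begin{equation}
\sum_{i\notin H}k_i\le3\sum_{i\in V_0}k_i .
\label{sparsepart}
\end{equation}

Suppose that $H$ is not empty. In the subgraph induced on $H$, each node has degree $k_i'\ge k_i/4$. Let $\mu_l'$ be the eigenvalues of the normalized Laplacian of this subgraph, and let $\mu_l^H$ be those that define $M_H$. The energy of a vector in the Kron reduction is the energy of its harmonic extension to $V$, so it is at least the energy of the links inside $H$. The min--max principle thus gives $\mu_l^H\ge\mu_l'/4$. Treating the cases $\mu_l'\ge1/2$ and $\mu_l'<1/2$ separately, we find
\[
\frac{\eps}{\eps+\mu^H_l}\le8\eps+4(1-\mu_l')^2 .
\]
The sum of the squares $(1-\mu_l')^2$ is the trace of the squared transition matrix of the subgraph:
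\[
\sum_l(1-\mu_l')^2=\sum_{i,j\in H}\frac{A_{ij}}{k_i'k_j'}\le\sum_{i,j\in H}\frac{A_{ij}}2\Big(\frac1{k_i'^2}+\frac1{k_j'^2}\Big)=\sum_{i\in H}\frac1{k_i'} .
\]
Consequently
\begin{equation}
M_H(\eps)\le8\eps|H|+16\sum_{i\in H}\frac1{k_i}.
\label{densepart}
\end{equation}
The minimum of $\eps k_i$ and $1/k_i$ equals $\eps k_i$ on $V_0$ and $1/k_i$ on $H$. Substituting (\ref{sparsepart}) and (\ref{densepart}) into (\ref{master}) proves Theorem \ref{thm:degree}(a).

\section{Bounds for all unweighted networks}

For every $k$ we have $\eps+\min(\eps k,1/k)\le2\eps^{1/2}$, so the first upper bound in Theorem \ref{thm:worst} follows from (\ref{degreelaw}).

For the second we use a result of Lyons and Oveis Gharan \cite[Theorem 1.1]{LOG}: every connected unweighted graph with $N$ nodes satisfies $\mu_l\ge[(l-1)/(20N)]^3$ for all $l$. (They state it for the lazy walk, whose Laplacian eigenvalues are half of ours.) It gives
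\[
\sum_l\frac{\eps}{\eps+\mu_l}\le1+\int_0^\infty\frac{\eps\,ds}{\eps+[s/(20N)]^3}\le1+25N\eps^{1/3},
\]
and Theorem \ref{thm:spectral} yields $f_s\le K(1/N+\eps^{1/3})$.

\chapter{Modular networks that resist the force}
\label{ch:lower}

In this chapter we prove the lower bounds. We take identical oscillators, with $\omega_i=0$ and $\sigma=\eps\lambda$, and we allow any value of $F$. Both constructions are built from dense modules. In the first the modules overload the links between them, and in the second they twist the phases along those links.

\section{Rings of modules}

A module of degree $k\ge2$ is a complete graph on $k+1$ nodes with one link deleted. We arrange modules in a ring, joining one end of each deleted link to the previous module and the other end to the next. Every node of the module then has degree $k$. Given $P(k)$, we use a stretch of $n_k$ consecutive modules for each degree in its support. The stretch has $N_k=(k+1)n_k$ nodes, and we let $N\to\infty$ with $N_k/N\to P(k)$.

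Suppose that there is a fixed point, and let $c_k$ be the number of forced nodes in this stretch. Its modules without forced nodes form at most $c_k+1$ runs. At most two links leave a run, so by (\ref{cut}) a run contains at most $2/[\eps k(k+1)]$ modules. At most $c_k$ modules lie outside the runs. Therefore
\[
N_k\le(c_k+1)\Big(k+1+\frac2{\eps k}\Big),\qquad\text{which gives}\qquad N_k\min\Big(\eps k,\frac1k\Big)\le4(c_k+1).
\]
Applying (\ref{cut}) to all the free nodes of the stretch, we also have $\eps k(N_k-c_k)\le kc_k+2$, and hence $\eps N_k\le2(c_k+1)$. Adding the two estimates, we obtain
\[
c_k+1\ge\frac{N_k}6\Big[\eps+\min\Big(\eps k,\frac1k\Big)\Big].
\]
Summing over the finitely many degrees and dividing by $N$ proves Theorem \ref{thm:degree}(b).

In particular, take the single degree $k=\max(2,\lceil\eps^{-1/2}\rceil)$, which lies between $\eps^{-1/2}$ and $2\eps^{-1/2}$. Then $\liminf f_e\ge\eps^{1/2}/12$, which is the first lower bound in Theorem \ref{thm:worst}.

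\section{Modules at the ends of long paths}

Let $m=\lceil(2\pi/\eps)^{1/3}\rceil$, so that $\eps m^3=2\pi+O(1/m)$. An arm consists of a path of $m$ nodes, the last of which is joined by one link to a complete graph on $m$ further nodes. We join the first nodes of $n$ arms to a central node, so that $N=1+2mn$.

Consider a linearly stable fixed point and an arm with no forced node. Each link of its path separates from the rest of the network a set $S$ of free nodes with $\sum_{i\in S}k_i=m^2+O(m)$. Let $\Delta$ be the phase at the inner end of the link minus the phase at its outer end. The equality in (\ref{cut}) gives
\[
\sin\Delta=\frac{2\pi}m+O(m^{-2}).
\]
On the indicator of $S$, the quadratic form of the Jacobian (\ref{jacobian}) equals $-\lambda\cos\Delta$, so stability requires $\cos\Delta>0$. Hence $\Delta=2\pi/m+O(m^{-2})$ modulo $2\pi$.

The $m$ phases of the path are therefore within $O(1/m)$ of equally spaced points on the circle, and the sum of $e^{\mathrm{i}\phi_j}$ over the path is $O(1)$. If $\eps$ is below an absolute constant $\eps_0$, the sum over the whole arm has modulus at most $1.2\,m$. Any other arm contributes at most $2m$. If at least half of the arms have no forced node, then
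\[
r\le\frac{1+1.6\,mn}{1+2mn}<0.95 .
\]
A synchronizing set must thus contain more than $n/2$ nodes. Letting $n\to\infty$, we find $\liminf f_s\ge1/(4m)\ge c\,\eps^{1/3}$. For $\eps\ge\eps_0$ the same bound, with a smaller $c$, follows from the rings of modules and $f_s\ge f_e$. This completes the proof of Theorem \ref{thm:worst}.

\chapter{Conclusions and perspectives}
\label{ch:concl}

We have determined, up to absolute constants, how many well placed nodes an external force needs in the worst case to entrain a large unweighted network from the in-phase state. A fraction of order $\eps$, as suggested by (\ref{heuristic}), is sufficient whenever the mean degree is bounded, however modular the network is. It is also sufficient when all degrees exceed $1/\eps$, or when $\mu_2$ is bounded away from zero. Modules of intermediate size can raise the critical fraction to the order $\eps^{1/2}$, and no unweighted network raises it further.

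These results support the proposal of \cite{thesis,MA2} that modular structure protects a network from global synchronization, and they also limit it. By Theorem \ref{thm:spectral}, a network that needs many more than $\eps N$ forced nodes must have slow modes in corresponding number. The two exponents in Theorem \ref{thm:worst} show, moreover, that coherence of the phases can be protected better than locking of the frequencies.

Several questions remain open. Our constants are large (the proofs allow $K=10^8$ in the three theorems), so the results are scaling laws and give no numerical information about a network as small as that of \textit{C. elegans}. It would be interesting to find the best constant in the square-root law. The upper bounds concern the trajectory that starts in phase with the force, and we have not excluded other attractors. Finally, Proposition \ref{prop:ground} relies on the symmetry of the couplings through the energy $J$. Directed networks, such as those formed by chemical synapses, would require a different argument.

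\end{document}
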